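# Two Agents per Scale: When Diverse Risk Preferences Make Nash Equilibria Tractable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation of Nash equilibria in general-sum Markov games where each agent maximizes an entropic risk measure with its own risk parameter and tolerates its own equilibrium gap. For a fixed horizon and number of agents, we determine which risk parameters and tolerances admit an efficient solver, up to subpolynomial factors. There are exactly two obstacles: two agents that must both be served at a precision where they are nearly risk-neutral, or three risk-averse agents that react to probabilities of the same exponential order. Either obstacle makes the problem PPAD-hard. In their absence, we give a polynomial-time algorithm that assumes nothing about rewards or transitions. Thus strong risk aversion makes two-agent games easy and leaves three identical agents hard, while sufficiently diverse risk aversion makes any number of agents easy.

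## 1 Introduction

Agents who share an environment rarely share an attitude toward risk. An insurer and a hedge fund may trade the same asset while caring about opposite tails of its return. Fei and Xu (2024) model such populations by general-sum Markov games in which agent $m$ values its total reward $R_m$ at
$$V_m=\frac1{\beta_m}\log\mathbb E\,e^{\beta_mR_m}.$$
They observe that a common accuracy target favors the most risk-sensitive agents, an effect they call *equilibrium bias*. They therefore give each agent a tolerance that depends on $\beta_m$.

Their algorithm calls a Nash solver at every state, and they note that this step is PPAD-hard. The classical hardness theorems, however, concern risk-neutral agents with a common tolerance. This leads to a computational counterpart of their question:

> *Given the agents' risk parameters, which vectors of equilibrium gaps can an efficient solver guarantee?*

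One might expect the parameters to be irrelevant, since exponentiating the rewards of a one-step game gives an ordinary game with the same exact equilibria. For approximate equilibria they turn out to be decisive. Our contributions are as follows.

- We define an *overlap index* $\Gamma$, which depends only on the risk parameters and tolerances.
- We prove PPAD-hardness whenever $\Gamma\ge n^c$, where $n$ is the number of actions per agent and $c>0$ is any constant. The main case is that of three risk-averse agents, however averse they are.
- We give a polynomial-time algorithm whenever $\Gamma$ is below an inverse logarithmic factor, for a fixed horizon and number of agents.

## 2 Related Work

Fei and Xu (2024) prove regret bounds for our model, and Essakine and Vernade (2026) obtain the sharp exponential dependence of the single-agent sample complexity. Neither determines the cost of computing equilibria.

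The closest computational work is Mazumdar, Panaganti and Shi (2024), continued by Zhang and Mazumdar (2026) and Gonzales et al. (2026). It shows that risk aversion combined with bounded rationality can make quantal response equilibria (McKelvey and Palfrey, 1995) tractable. We owe to it the idea of pairing risk aversion with a logit response. Our agents are fully rational, and the logit response is only a tool for bounding their Nash gaps. Our analysis uses Hilbert's projective metric, as in Birkhoff (1957) and Franklin and Lorenz (1989).

Extreme risk attitudes are studied structurally by Weinstein (2016) and in turn-based graph games by Brice, Henzinger and Thejaswini (2025). Allamigeon, Gaubert and Meunier (2023) study a tropical analogue of bimatrix equilibria. Entropic gaps are multiplicative errors in exponential utility. For two players, multiplicative approximation is studied by Feder, Nazerzadeh and Saberi (2007) for nonnegative payoffs, and by Daskalakis (2013), who proves hardness for signed payoffs.

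Our reductions start from Chen, Deng and Teng (2009) and Deligkas et al. (2024). Forcing a few players to represent many circuit nodes through a hide-and-seek game is a classical device (Daskalakis, Goldberg and Papadimitriou, 2009). Its usual form fails under strong risk aversion, and we construct a replacement.

## 3 Preliminaries

### 3.1 Notation

We write $[M]=\{1,\dots,M\}$ and $t_+=\max\{t,0\}$. For a positive probability vector $y$, let $y^{[\gamma]}$ be the probability vector proportional to $(y(b)^\gamma)_b$.

### 3.2 Problem Setup

A Markov game has $M\ge2$ agents, horizon $H$, $S$ states and initial state $s_1$. Agent $m$ has an action set $\mathcal A_m$ of size at most $n$ and a risk parameter $\beta_m\ne0$. It is risk-seeking if $\beta_m>0$ and risk-averse if $\beta_m<0$. Let $\mathcal A=\prod_m\mathcal A_m$ and $A=|\mathcal A|$. The rewards $r_{h,m}(s,a)\in[0,1]$ and kernels $\mathcal P_h(\cdot\mid s,a)$, for $a\in\mathcal A$, are given as tables.

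### 3.3 Policy and Value Functions

For a Markov product policy $\pi$, define
$$V^\pi_{h,m}(s)=\frac1{\beta_m}\log\mathbb E_\pi\Big[e^{\beta_m\sum_{i=h}^Hr_{i,m}(s_i,a_i)}\,\Big|\,s_h=s\Big].$$
Let $V^{*,\pi_{-m}}_{h,m}$ be the value of agent $m$'s best response to the other agents.

### 3.4 Equilibrium

Given positive tolerances $\varepsilon=(\varepsilon_1,\dots,\varepsilon_M)$, we call $\pi$ an *$\varepsilon$-Nash equilibrium* ($\varepsilon$-NE) if
$$\big(V^{*,\pi_{-m}}_{1,m}-V^\pi_{1,m}\big)(s_1)\le\varepsilon_m\qquad\text{for all }m\in[M].$$
Equal tolerances give the usual notion. The risk-balanced notion of Fei and Xu takes $\varepsilon_m$ proportional to $\Phi_H(\beta_m)=(e^{|\beta_m|H}-1)/(|\beta_m|H)$.

## 4 Hardness and Equilibrium Bias

### 4.1 The Overlap Index

Define the *sensitivity* and *slack* of agent $m$ by
$$\kappa_m=\max\{1,|\beta_m|\},\qquad\theta_m=\kappa_m\varepsilon_m.$$
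To interpret them, take $H=1$ and $|\beta_m|$ large. An event of probability $e^{-t}$ barely affects the agent when $t\gg\kappa_m$. Changing probabilities by factors of $e^t$ stays within its tolerance when $t\ll\theta_m$. The agent therefore attends to the band of scales $[\theta_m,\kappa_m]$.

**Definition 1.** The *overlap index* is
$$\Gamma(\beta,\varepsilon)=\max\left\{\max_{I}\frac1{\max_{m\in I}\theta_m},\ \ \max_J\frac{\min_{m\in J}\kappa_m}{\max_{m\in J}\theta_m}\right\},$$
where $I$ ranges over pairs of agents and $J$ over triples of risk-averse agents. An empty maximum is zero.

The first term is large when two bands reach far below $1$. The second is large when three risk-averse bands share a long stretch.

### 4.2 A Lower Bound

**Theorem 1.** *Fix $M\ge2$ and $c>0$. Let $(\beta^{(n)},\varepsilon^{(n)})$ be any sequence of rational vectors, computable in time $\mathrm{poly}(n)$, with $\Gamma(\beta^{(n)},\varepsilon^{(n)})\ge n^c$. Then finding an $\varepsilon^{(n)}$-NE of a game with $n$ actions per agent and risk parameters $\beta^{(n)}$ is PPAD-hard, even when $H=S=1$.*

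Appendix A contains the proof. The theorem applies to every sequence of profiles with large overlap, so the reduction does not get to choose the risk parameters.

## 5 Algorithm

We solve the game by backward induction. Starting from $V_{H+1,m}=0$, form
$$Q_{h,m}(s,a)=r_{h,m}(s,a)+\frac1{\beta_m}\log\sum_{s'}\mathcal P_h(s'\mid s,a)\,e^{\beta_mV_{h+1,m}(s')}.\tag{1}$$
Obtain $\pi_h(\cdot\mid s)$ by applying Algorithm 1 to the payoffs $Q_{h,m}(s,\cdot)$. Let $V_{h,m}(s)$ be their entropic value under $\pi_h(\cdot\mid s)$.

Consider then a one-step game $Q_m:\mathcal A\to[0,H]$ and a product strategy $x$. For a risk-averse agent, define its exponential cost and its response by
$$w_m(b;x)=\mathbb E_{a_{-m}\sim x_{-m}}e^{\beta_mQ_m(b,a_{-m})},\qquad\Lambda_m(x)(b)\propto\frac1{w_m(b;x)}.$$
Call an agent *active* if it is risk-averse and $\varepsilon_m<H$. Break ties between slacks by a fixed order, and let $o$ be the agent of least slack among all $M$ agents. Set
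$$\varepsilon_0=\min\{1,\varepsilon_1,\dots,\varepsilon_M\},\qquad\delta=\frac{\varepsilon_0}{8H^2},\qquad T=\Big\lceil\frac1\delta\log\frac2\delta\Big\rceil,\qquad\xi=\frac{\varepsilon_0}{nH^2}.$$

> **Algorithm 1 (`Pair-Sweep`)**
>
> 1. Make every $x_m$ uniform. List the active agents as $m_1,\dots,m_k$ in decreasing order of $|\beta_m|$. If $k=0$, go to line 4. Otherwise set $g\leftarrow m_1$.
> 2. For each phase $j=2,\dots,k$:
>    - Of $g$ and $m_j$, call the agent with larger slack $f$ and the other $g$.
>    - Set $x_g\leftarrow\Lambda_g(x)$.
>    - Repeat $T$ times: set $x_f\leftarrow\Lambda_f(x)^{[1-\delta]}$, then $x_g\leftarrow\Lambda_g(x)$.
>    - Freeze $x_f$.
> 3. Set $x_g\leftarrow\Lambda_g(x)$.
> 4. Find a pure best response $b^*$ of agent $o$. Set $x_o\leftarrow(1-\xi)\mathbf 1_{b^*}+\xi x_o$ and return $x$.

The algorithm moves from large scales to small ones and solves only two-agent problems. When $\Gamma$ is small, everything that happens after an agent is frozen lies below that agent's band.

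## 6 Main Results

**Theorem 2.** *Let $\iota=\log(n^3H^2/\varepsilon_0)$. If*
$$\Gamma(\beta,\varepsilon)\le\frac1{2H(2MH+\iota)},\tag{2}$$
*then backward induction with Algorithm 1 returns an $\varepsilon$-NE, and the same gap bounds hold from every state and step. It uses $O(HSMA(S+MT))$ arithmetic operations and evaluations of $\exp$ and $\log$, regardless of the size of $\beta$.*

Appendix B contains the proof.

**Comparison with the lower bound.** We have $\Gamma(\beta,t\varepsilon)=\Gamma(\beta,\varepsilon)/t$. Fix $M$ and $H$, and consider inverse polynomial tolerances on the surface $\Gamma=1$. Enlarging them by a factor $O(\log n)$ makes the problem easy. Shrinking them by $n^{-c}$ makes it PPAD-hard.

For a common tolerance, the threshold is
$$\rho(\beta)=\max\Big\{\frac1{\kappa_{(2)}},\ \max_j\frac{\kappa^-_j}{\kappa^-_{j+2}}\Big\}.$$
Here $\kappa_{(2)}$ is the second smallest sensitivity, and $\kappa_1^-\le\kappa_2^-\le\cdots$ are the sensitivities of the risk-averse agents. For $R\ge1$ this gives the following values.

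| Risk profile | Threshold |
|---|---|
| Two agents with $\max_m\lvert\beta_m\rvert=R$ | $1/R$ |
| Any number of agents at $+R$, at most two at $-R$ | $1/R$ |
| Three agents at $-R$ | $1$ |
| $\beta_m=-R^m$ for $m\in[M]$ | $1/R^2$ |

The theorems also show that efficiency can force a choice between agents. Among three agents at $-R$, any two can be given gaps $O(\log(nR)/R)$ if the third is ignored. Giving all three a gap of $n^{-c}$ is PPAD-hard, however large $R$ is.

**Comparison with existing results.** When all $|\beta_m|\le1$, we have $\rho=1$ and recover the classical hardness of inverse polynomial approximation.

For the risk-balanced tolerances $\varepsilon_m=t\,\Phi_H(\beta_m)$, let $\Phi_{(2)}$ be the second smallest balancing factor. Then $\Gamma=1$ at a value of $t$ between $1/(\kappa_{(2)}\Phi_{(2)})$ and $1/\Phi_{(2)}$. The naive regret of Fei and Xu is governed by the most sensitive agent, whereas the computational threshold for their balanced equilibria is governed by the second least sensitive one.

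**Technical highlights.** The response $\Lambda_m$ is nonexpansive in each opponent's log-probabilities. With one moving opponent, slight damping gives a contraction. With two, their effects add, and the lower bound uses this to amplify signals in a circuit.

The difficulty is that an approximate equilibrium makes bad actions rare but need not play every good action. Ordinary hide-and-seek does not repair this: a hider who mixes over two places makes every choice look almost equally bad to a very averse seeker. We use a cyclic penalty instead, and arrange for the three agents to monitor one another while they carry the circuit.

## 7 Conclusion

One index of the risk parameters and tolerances separates tractable from PPAD-hard Nash equilibrium problems under entropic risk. The index treats risk-seeking and risk-averse agents differently, and it decreases as risk aversion becomes more diverse. We have not determined the complexity inside the subpolynomial window between the two theorems, or the best dependence on $H$ and $M$ in (2).

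## Appendix A. Proof of Theorem 1

We use two PPAD-hard problems.

- **Bimatrix** (Chen, Deng and Teng, 2009). Find a $1/N_0$-approximate Nash equilibrium of a risk-neutral $N_0\times N_0$ game with payoffs in $[0,1]$.
- **Pure-Circuit** (Deligkas et al., 2024). Assign values in $\{0,1,\bot\}$ to variables, each the output of exactly one gate, so that all gates are satisfied. A NOR gate outputs $1$ if both inputs are $0$, and $0$ if some input is $1$. A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$, and both equal the input when the input lies in $\{0,1\}$.

Reduce a given PPAD instance to one instance of each problem. Let $N$ exceed a large absolute constant, $N_0$, and a large constant times the number of gates. Choose $n=\mathrm{poly}(N)$ with $n\ge3N^2$ and $n^c\ge N^5$. The corresponding $(\beta,\varepsilon)$ then has $\Gamma\ge N^5$.

Each construction below uses two or three agents. The remaining agents receive zero reward and affect nobody. We pad action sets to size $n$ with duplicates and merge the duplicates in the solution, which preserves all values.

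### A.1 Two Agents with Small Slack

Suppose two agents have $\theta_m\le N^{-3}$. Give them rewards $u_m/(N\kappa_m)$, where $u_m$ are the Bimatrix payoffs. By Hoeffding's lemma, each entropic value is within $1/(8N^2\kappa_m)$ of the expected reward. In an $\varepsilon$-NE, a deviation therefore increases the expectation of $u_m$ by at most
$$N\kappa_m\Big(\varepsilon_m+\frac1{4N^2\kappa_m}\Big)\le\frac1{N^2}+\frac1{4N}\le\frac1{N_0}.$$
This solves Bimatrix.

### A.2 Three Risk-Averse Agents

Otherwise $\Gamma$ is attained by three risk-averse agents, which we label $1,2,3$. Their largest slack exceeds $N^{-3}$, so
$$\kappa:=\min_{m\le3}\kappa_m\ \ge\ N^5\max_{m\le3}\theta_m\ >\ N^2.$$
In particular, $\kappa_m=|\beta_m|$ for these agents.

We will define costs $c_m\in[0,2100N]$ on action sets of size at most $n'=3N^2$. Set $\lambda=\kappa/(2100N)$ and $r_m=1-\lambda c_m/\kappa_m\in[0,1]$. An $\varepsilon$-NE $x$ then satisfies
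$$\mathbb E_xe^{\lambda c_m}\le e^{\theta_m}\min_{a_m}\mathbb E_{x_{-m}}e^{\lambda c_m(a_m,\cdot)}.$$
Define the *level* and *effective cost* of an action by
$$\ell(a_m)=\frac1\lambda\log\frac{\max x_m}{x_m(a_m)}\in[0,\infty],\qquad C_m(a_m)=\max_{a_{-m}}\Big\{c_m(a)-\sum_{i\ne m}\ell(a_i)\Big\}.$$
Let $v_m=\min C_m$. Every agent has an action of level $0$.

We have $e^{-\lambda\ell(a_m)}/n'\le x_m(a_m)\le e^{-\lambda\ell(a_m)}$. Hence the left side of the equilibrium inequality is at least $(n')^{-3}e^{\lambda(C_m(a_m)-\ell(a_m))}$, and the right side is at most $(n')^2e^{\theta_m+\lambda v_m}$. For large $N$ we have $(\theta_m+5\log n')/\lambda\le1/2$. Thus every action satisfies
$$C_m(a_m)\le v_m+\ell(a_m)+\tfrac12.\tag{3}$$

### A.3 A Game That Forces Unblocked Moves

A *network* gives each agent $m$ a set $\mathcal B_m$ of *moves*. These are partitioned into $N$ *nodes* of one or two moves each, indexed by $\mathbb Z_N$. Write $\nu(b)$ for the index of the node containing $b$.

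Each move $b$ has a *strength* $t(b)\ge0$ and at most two *blockers*. A blocker is a nonempty set of moves of a single agent. The blockers of $b$ belong to distinct agents other than the owner of $b$. Node $0$ of each agent consists of one move $b_0$ with strength $0$ and no blockers.

Some nodes of agent 1 are designated *detectors*. A detector consists of one move with one blocker, which belongs to agent 2. All other nodes are *ordinary*.

**Actions.**

- Agent 1 chooses $(b_1,j_1)\in(\mathcal B_1\cup\{z\})\times\mathbb Z_N$, where $z$ is an extra symbol.
- Agent 2 chooses $(b_2,j_2)\in\mathcal B_2\times\mathbb Z_N$.
- Agent 3 chooses either a move $b_3$ or an index $j_3\in\mathbb Z_N$.

By choosing $j_m$, agent $m$ *calls* node $j_m$ of agent $m+1$. Agent indices are cyclic.

**Costs.** Let $\langle i\rangle\in\{0,\dots,N-1\}$ be the residue of $i$ modulo $N$. Each of the following quantities is zero except in the stated cases.

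- $B(b)=t(b)$ if $b$ is a move and a move from each of its blockers is played.
- $E_m=7N$ if agent $m+1$ plays a move in the node called by agent $m$.
- $F=4N$ if $b_1=z$, and $F=4N+1+\langle\nu(b_1)-j_3\rangle$ if $b_1\ne z$ and agent 3 calls.
- $X=t(b)+7N$ if agent 3 calls a detector $\{b\}$ and $b_2$ lies in its blocker.

Set
$$c_1=\max\{B(b_1),\,E_1+F\},\qquad c_2=\max\{B(b_2),\,E_2+\langle\nu(b_2)-j_1\rangle\},$$
$$c_3=\begin{cases}\max\{B(b_3),\,1+\langle\nu(b_3)-j_2\rangle\}&\text{if agent 3 plays a move},\\ \max\{E_3,\,3N\cdot\mathbb I\{b_1=z\},\,X\}&\text{if agent 3 calls}.\end{cases}$$

**Effective costs.** The level of a move, a set of moves, a call or $z$ is the least level of an action involving it. Define the *pressure* on a move by
$$p(b)=t(b)-\sum_{U\text{ blocker of }b}\ell(U),$$
and call $b$ *free* if $p(b)\le0$. Let $\mu_m(j)$ be the level of agent $m$'s call to $j$. Put
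$$R_m(j)=\big(7N-\ell(\text{node }j\text{ of agent }m+1)\big)_+,\qquad P_{m+1}(i)=\max_j\{\langle i-j\rangle-\mu_m(j)\},$$
and $G(b)=(4N+1+P_1(\nu(b)))_+$.

The maximum defining $C_m$ commutes with the maxima in $c_m$. It also splits over sums whose terms depend on different opponents. Therefore
$$\begin{aligned}
C_1(z,j)&=4N+R_1(j),\\
C_1(b,j)&=\max\{p(b),\ G(b)+R_1(j)\},\\
C_2(b,j)&=\max\{p(b),\ P_2(\nu(b))+R_2(j)\},\\
C_3(b)&=\max\{p(b),\ 1+P_3(\nu(b))\},\\
C_3(j)&=\max\{R_3(j),\ 3N-\ell(z),\ p(b)+7N\}.
\end{aligned}$$
The term $p(b)+7N$ is present only when node $j$ of agent 1 is a detector $\{b\}$.

Write $\underline\mu_m=\min_j\mu_m(j)$, so that $\underline\mu_1=\underline\mu_2=0$. Call node $j$ of agent $m+1$ *flagged* if $\mu_m(j)<\underline\mu_m+N$.

**Lemma 1.** *We have $-\underline\mu_m\le P_{m+1}\le N-1-\underline\mu_m$. If $\underline\mu_m<\infty$ and node $i$ is not flagged, then some flagged node $i'$ has $P_{m+1}(i')\le P_{m+1}(i)-1$.*

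*Proof.* The bounds are immediate. The lower bound shows that only flagged indices can attain the maximum defining $P_{m+1}$. Let $i'$ be the last flagged index before $i$ in cyclic order. For every flagged $j$,
$$\langle i-j\rangle=\langle i-i'\rangle+\langle i'-j\rangle\ge1+\langle i'-j\rangle.\qquad\blacksquare$$

**Lemma 2.** *Let $\sigma=12N$ and suppose (3) holds.*

*(i) Every move satisfies $\ell(b)\ge p(b)-\sigma$.*

*(ii) Suppose also that every ordinary node has a free move. Then every ordinary node has level at most $\sigma$, and so does every detector $\{b\}$ with $p(b)\le-\sigma$.*

*Proof.* Actions containing $z$ or $b_0$ show that $v_1\le11N$, $v_2\le8N$ and $v_3\le N$. Any action containing $b$ has effective cost at least $p(b)$, so (3) gives (i). We prove (ii) in three steps.

**Step 1: neither $z$ nor a call of agent 3 has level $0$.** Suppose $(z,j)$ has level $0$. Then every call of agent 3 has effective cost at least $3N$, so (3) gives $\underline\mu_3\ge2N-\frac12$. By Lemma 1, $G(b_0)\le3N+\frac12$. Thus
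$$C_1(b_0,j)\le C_1(z,j)-N+\tfrac12\le v_1-N+1<v_1,$$
a contradiction. Every level-$0$ action of agent 1 therefore contains a move.

If $\underline\mu_3=0$, then $G(b)\ge4N+1$ for all moves $b$, so $C_1(b,j)\ge C_1(z,j)+1\geq v_1+1$. By (3), no action of agent 1 containing a move could have level $0$. Hence $\underline\mu_3>0$.

Agent 3 consequently has a move of level $0$. Its effective cost is at least $1$, so (3) gives $v_3\ge\frac12$.

**Step 2: the nodes of agents 2 and 3.** For $m\in\{2,3\}$, take a level-$0$ action of agent $m$, with move $b$. Its node is flagged. Otherwise, Lemma 1 would let us replace $b$ by a free move of a flagged node and lower the effective cost by at least $1$, contradicting (3).

Agent $m-1$ thus has an action of level less than $N$ that calls $\nu(b)$. Its effective cost is at least $R_{m-1}(\nu(b))=7N$, so $v_{m-1}>6N-\frac12$.

If some node $j$ of agent $m$ had level at least $7N$, then $R_{m-1}(j)=0$. The action $(z,j)$ for $m=2$, or $(b_0,j)$ for $m=3$, would give $v_{m-1}\le4N$. Hence all nodes of agent $m$ have level less than $7N$.

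**Step 3: the nodes of agent 1.** Suppose node $j_0$ of agent 1 violates (ii). Then $C_3(j_0)=(3N-\ell(z))_+$. Since $v_3\ge\frac12$, some action $(z,j)$ has level at most $3N-\frac12$. By (3),
$$4N+R_1(j)\le v_1+3N\le G(b_0)+R_1(j)+3N.$$
So $G(b_0)\ge N$, and Lemma 1 gives $\underline\mu_3\le4N$. It follows that $G(b)=4N+1+P_1(\nu(b))$ for every move of agent 1.

Every flagged node $i$ of agent 1 has $\mu_3(i)<5N$. By (3),
$$C_3(i)<N+5N+\tfrac12<7N.$$
This has two consequences. First, $R_3(i)<7N$, so node $i$ has positive level. Second, node $i$ has a free move: by hypothesis if it is ordinary, and because $p(b)+7N<7N$ if it is a detector $\{b\}$.

Now take a level-$0$ action of agent 1. By Step 1 it contains a move, and by the first consequence that move's node is not flagged. Lemma 1 and the second consequence give a replacement move that lowers the effective cost by at least $1$. This contradicts (3). ∎

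### A.4 Simulating a Circuit

From now on, measure levels and strengths in units of $\sigma$. Call a move *on* if its level is at most $1$. We identify a move with its singleton blocker. The level of a list of blockers is the sum of their levels.

A *switch* is an ordinary node $\{b,\bar b\}$. The move $b$ has blocker list $U$ and strength $t$, while $\bar b$ has blocker list $\bar U$ and strength $\bar t$. Lemma 2 gives three facts.

- **(S1)** $\ell(b)+\ell(U)\ge t-1$.
- **(S2)** If $\ell(U)+\ell(\bar U)\ge t+\bar t$, the switch has a free move.
- **(S3)** If all ordinary nodes have a free move and $\ell(\bar U)\le\bar t-3$, then $b$ is on. Indeed, $\ell(\bar b)\ge2$ while the node has level at most $1$.

Let $u$ be a set of moves of agent 2. Let $0\le\alpha<\omega$ be thresholds with $w=\omega-\alpha\ge20$. An *$(\alpha,\omega)$-amplifier on $u$* contains a detector $b^-$ with blocker $u$ and strength $\omega-1$. By Lemma 2(i),
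$$\ell(b^-)+\ell(u)\ge\omega-2.\tag{4}$$
It also contains the following five switches.

| Move | Agent | $U$ | $t$ | $\bar U$ | $\bar t$ |
|---|---|---|---|---|---|
| $q^+$ | 3 | $b^-$ | $w-5$ | $u$ | $\alpha+3$ |
| $q^-$ | 3 | $u$ | $\omega-6$ | $b^-$ | $4$ |
| $b^+$ | 1 | $q^-$ | $w-10$ | $u$ | $\alpha+3$ |
| $u^+$ | 2 | $b^-,q^-$ | $2w-22$ | $b^+,q^+$ | $5$ |
| $u^-$ | 2 | $b^+,q^+$ | $2w-22$ | $b^-,q^-$ | $5$ |

**Lemma 3.** *Suppose the network consists of amplifiers and of single-move nodes with strength $0$ and no blockers. Under (3), each amplifier satisfies the following.*

- *If $\ell(u)\le\alpha$, then $u^+$ is on and $\ell(u^-)\ge2w-25$.*
- *If $\ell(u)\ge\omega$, then $u^-$ is on and $\ell(u^+)\ge2w-25$.*

*Proof.* By (S1),
$$\ell(q^+)+\ell(b^-)\ge w-6,\qquad\ell(q^-)+\ell(u)\ge\omega-7,\qquad\ell(b^+)+\ell(q^-)\ge w-11.$$
The hypothesis of (S2) holds for $q^\pm$ by (4), for $b^+$ by the middle inequality, and for $u^\pm$ by the sum of the outer two. All ordinary nodes therefore have a free move, so Lemma 2(ii) and (S3) apply.

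If $\ell(u)\le\alpha$, then (S3) turns on $q^+$ and $b^+$, and hence $u^+$. By (S1), $\ell(u^-)\ge2w-22-1-2$.

If $\ell(u)\ge\omega$, then $p(b^-)\le-1$, so $b^-$ is on. Now (S3) turns on $q^-$ and then $u^-$, and (S1) gives the same bound for $u^+$. ∎

### A.5 Putting the Pieces Together

Represent each Pure-Circuit variable by a move of agent 2, supplied by the gate that outputs it.

- **NOR.** Apply a $(2,99)$-amplifier to the set consisting of the two input moves. The output is $u^-$.
- **PURIFY.** Apply a $(2,50)$-amplifier and a $(50,99)$-amplifier to the input move. Feed each resulting $u^+$ into its own $(1,71)$-amplifier. The two final moves $u^+$ are the outputs.

Pad each agent to $N$ nodes with moves of strength $0$ and no blockers. All strengths are at most $172\sigma$, so the costs lie in $[0,2100N]$. Each agent has at most $(2N+1)N\le n'$ actions.

Given an $\varepsilon$-NE, approximate each variable's level to within $1/2$. Assign $1$ if the approximation is at most $1.5$, assign $0$ if it is at least $99.5$, and assign $\bot$ otherwise. Then
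$$\ell\le1\ \Rightarrow\ \text{value }1\ \Rightarrow\ \ell\le2,\qquad\qquad\ell\ge100\ \Rightarrow\ \text{value }0\ \Rightarrow\ \ell\ge99.$$

In a NOR gate, the input set has the smaller of the two input levels. By Lemma 3, the output has level at least $169$ if some input is $1$, and it is on if both inputs are $0$.

In either branch of a PURIFY gate, an input level at most the lower threshold turns the output on. An input level at least the upper threshold gives an intermediate level of at least $71$, and then an output level of at least $115$. Both branches therefore copy Boolean inputs. Every input level is either at least $50$, which makes the first output $0$, or at most $50$, which makes the second output $1$.

The assignment solves Pure-Circuit, which proves Theorem 1. ∎

## Appendix B. Proof of Theorem 2

### B.1 Some Useful Lemmas

Fix a one-step game with payoffs in $[0,H]$. Let $\mathrm{gap}_m(x)$ be agent $m$'s gain in entropic value from a best response. Hilbert's projective metric on positive probability vectors is
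$$d(y,y')=\max_b\log\frac{y(b)}{y'(b)}-\min_b\log\frac{y(b)}{y'(b)}.$$
Write $\mathsf u$ for the uniform vector. From the definition,
$$d(y^{[\gamma]},y'^{[\gamma]})=\gamma\,d(y,y'),\qquad d(y^{[\gamma]},y)=(1-\gamma)\,d(y,\mathsf u)\qquad(0<\gamma<1).$$

**Lemma 4.** *Let $x,x'$ be product strategies with full support. If $\beta_m<0$, then*

*(a) $d(\Lambda_m(x),\Lambda_m(x'))\le\sum_{i\ne m}d(x_i,x_i')$;*

*(b) $d(\Lambda_m(x),\mathsf u)\le H|\beta_m|$;*

*(c) $|\beta_m|\,\mathrm{gap}_m(x)\le\log n+d(x_m,\Lambda_m(x))$.*

*If $\beta_m>0$ and $x_m=\mathsf u$, then $\beta_m\,\mathrm{gap}_m(x)\le\log n$.*

*Proof.* The ratios $x_{-m}(a_{-m})/x'_{-m}(a_{-m})$ lie in an interval of logarithmic length $\sum_{i\ne m}d(x_i,x_i')$. Each ratio $w_m(b;x)/w_m(b;x')$ is a weighted average of them, which proves (a). Part (b) holds because $w_m\in[e^{-H|\beta_m|},1]$.

For (c), write $w=w_m(\cdot\,;x)$ and $\Delta=d(x_m,\Lambda_m(x))$. Since $x_m\le e^\Delta\Lambda_m(x)$ coordinatewise,
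$$\sum_bx_m(b)w(b)\le\frac{e^\Delta n}{\sum_b1/w(b)}\le e^\Delta n\min_bw(b).$$
Taking logarithms proves (c).

Finally, a risk-seeking agent who plays uniformly obtains at least a $1/n$ fraction of its best exponential utility. ∎

**Lemma 5.** *At the end of a phase of Algorithm 1 with agents $f$ and $g$, we have $x_g=\Lambda_g(x)$ and $d(x_f,\Lambda_f(x))\le\theta_f/(4H)$.*

*Proof.* The first claim holds because $g$ is updated last.

Let $y_t$ be the value of $x_f$ after $t$ repetitions. By Lemma 4(a), the map $y_t\mapsto y_{t+1}$ contracts $d$ by the factor $1-\delta$. By Lemma 4(b), both $y_0$ and $y_1$ are within $H|\beta_f|$ of $\mathsf u$. Hence
$$d(y_T,y_{T+1})\le2(1-\delta)^TH|\beta_f|\le\delta H|\beta_f|.$$
At the end of the phase, $y_{T+1}=\Lambda_f(x)^{[1-\delta]}$, which is within $\delta H|\beta_f|$ of $\Lambda_f(x)$. The total is $2\delta H|\beta_f|\le\theta_f/(4H)$. ∎

### B.2 Controlling the One-Step Gaps

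Assume (2). We show that every agent with $\varepsilon_m<H$ has one-step gap at most $\varepsilon_m/H$.

For $m\ne o$, the pair $\{m,o\}$ in Definition 1 gives
$$1\le\Gamma\theta_m.\tag{5}$$
If also $\varepsilon_m<H$, then $\kappa_m>1/(\Gamma H)>1$, so $\kappa_m=|\beta_m|$.

Let $x$ be the strategy before line 4, and $\hat x$ the output.

**Agent $o$.** This agent is never frozen. It is either inactive, with $x_o=\mathsf u$, or it is the final $g$, with $x_o=\Lambda_o(x)$. In both cases $x_o(b^*)\ge1/n$, so
$$d(\hat x_o,x_o)\le\log(n/\xi)=\iota-\log n.\tag{6}$$

Suppose $\varepsilon_o<H$, and put $\Delta=\mathrm{gap}_o(x)\le H$. Lemma 4 gives $e^{|\beta_o|\Delta}\le n$. If $\beta_o<0$, then
$$\mathrm{gap}_o(\hat x)=\frac1{|\beta_o|}\log\big(1+\xi(e^{|\beta_o|\Delta}-1)\big)\le\xi\Delta e^{|\beta_o|\Delta}\le\xi Hn.$$
If $\beta_o>0$, concavity of the logarithm gives $\mathrm{gap}_o(\hat x)\le\xi\Delta$. Both bounds are at most $\varepsilon_0/H$.

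**Other agents that are never frozen.** Such an agent with $\varepsilon_m<H$ is risk-seeking or is the final $g$. Lemma 4, (5) and (6) give
$$\kappa_m\,\mathrm{gap}_m(\hat x)\le\iota\le\iota\,\Gamma\theta_m\le\theta_m/H.$$

**Frozen agents.** Suppose $f$ is frozen in phase $j$ with partner $g$, so that $\theta_g\le\theta_f$. Let $y$ be the joint strategy at the end of that phase.

For $i>j$, the agent $m_i$ has the least sensitivity in the triple $\{f,g,m_i\}$. Definition 1 therefore gives
$$\kappa_{m_i}\le\Gamma\max\{\theta_f,\theta_{m_i}\}.$$
Since $\Gamma\theta_{m_i}<\Gamma H\kappa_{m_i}<\kappa_{m_i}$, we obtain $\kappa_{m_i}\le\Gamma\theta_f$.

These later agents are uniform in $y$. By Lemma 4(b), the sum of their distances from $y$ never exceeds $D:=MH\Gamma\theta_f$ before line 4.

The only other agent that moves between phase $j$ and line 4 is $g$. Let $y'$ be the joint strategy when $g$ is frozen, or after line 3 if it is never frozen. Apart from $g$, the strategies $y$ and $y'$ differ only in the later agents. Lemmas 4(a) and 5 give
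$$d(x_g,y_g)\le d(x_g,\Lambda_g(y'))+d(\Lambda_g(y'),\Lambda_g(y))\le\frac{\theta_g}{4H}+D.$$
Applying these lemmas to $f$, together with (6), yields
$$d(\hat x_f,\Lambda_f(\hat x))\le\frac{\theta_f}{4H}+\Big(\frac{\theta_g}{4H}+D\Big)+D+\iota-\log n.$$
Finally, Lemma 4(c), (5) and (2) give
$$\kappa_f\,\mathrm{gap}_f(\hat x)\le\frac{\theta_f}{2H}+(2MH+\iota)\,\Gamma\theta_f\le\frac{\theta_f}H.$$

### B.3 From One Step to the Markov Game

An agent with $\varepsilon_m\ge H$ is always within tolerance. Fix any other agent $m$. The recursion (1) gives $V_{h,m}=V^\pi_{h,m}$, and all its payoffs lie in $[0,H]$. We claim that
$$V^{*,\pi_{-m}}_{h,m}\le V_{h,m}+(H-h+1)\,\varepsilon_m/H.$$
This holds at $h=H+1$. Suppose it holds at $h+1$.

Entropic risk is monotone and commutes with adding constants. The best-response action values at step $h$ therefore exceed $Q_{h,m}$ by at most $(H-h)\varepsilon_m/H$. Optimizing the action at step $h$ gains at most a further $\varepsilon_m/H$, by Section B.2. This proves the claim, and with it the gap bounds from every state and step.

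Forming all the payoffs in (1) takes $O(HS^2MA)$ operations. Each of the $HS$ calls to Algorithm 1 evaluates $O(MT)$ responses, at $O(MA)$ operations each. This gives the stated operation count and proves Theorem 2. ∎
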